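\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\title[Phase retrieval from cubatures of growing rank]{Phase retrieval from random cubatures of positive semidefinite matrices of growing rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We reconstruct symmetric rank-$1$ matrices in dimension $d$ by a semidefinite feasibility problem. The data are inner products with positive semidefinite matrices sampled from a random cubature of strength $3$, whose rank $k$ may grow with $d$. For orthogonal projectors, or any well-conditioned spectrum, with $k\le d^{1/4}$, we prove that $C(d+k\omega)$ samples give failure probability $e^{-\omega}$, where $C$ does not depend on $k$. This order is optimal. For all $k\le d/2$, it suffices to replace $d$ by $d\log(2k)$, and by $d\log^2(2k)$ to recover all signals simultaneously and stably. Neither logarithmic factor can be lowered when $k$ is proportional to $d$, but both disappear at strength $4$.
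\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for a vector $x\in\R^d$, up to its sign, given quadratic measurements $x^*P_jx$. The matrices $P_j$ have rank $1$ in the classical problem, and rank $k$ if each detector adds up the intensities of $k$ modes. Semidefinite programming recovers $x$ from $O(d)$ uniformly distributed projectors of rank $1$ \cite{CSV,CL} or of any fixed rank \cite{BE}. Gradient descent for such projectors is studied in \cite{LGW}.

Gross, Krahmer and Kueng \cite{GKK} replaced the uniform distribution by designs, which match only its first $t$ moments. Ehler, Gr\"af and Kir\'aly \cite{EGK} extended this to random cubatures of positive semidefinite matrices with a fixed spectrum. For $t\ge3$, both papers recover a given signal with probability $1-e^{-\omega}$ from $O(\omega t d^{1+2/t}\log^2d)$ samples.

The later improvements concern $k=1$. They are formulated over the complex numbers and also cover signals of higher rank. For phase retrieval, they give $O(d\log d)$ samples at strength $4$ \cite{KRT}, the same number at strength $3$ \cite{Gilles}, and $O(d)$ samples at strength $4$ \cite{HL}. At the other extreme, Pauli measurements correspond to one particular cubature with $k=d/2$, for which $d$ times a power of $\log d$ samples suffice \cite{Gross,Liu}.

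Here, we treat arbitrary cubatures of arbitrary rank. For a fixed spectrum, strength $3$ already gives stable recovery of all signals from $O(d+\omega)$ samples, without knowledge of $\|x\|$. Our main concern is how this bound depends on $k$. For projectors with $k\le d^{1/4}$, we show that the worst-case number of samples for a given signal is of order $d+k\omega$. For larger ranks, we lose a factor $\log(2k)$ in the first term, and this loss is unavoidable when $k$ is proportional to $d$.

The difficulty is that strength $3$ allows two signals to be distinguished by only a fraction $1/k$ of the measurements. A direct use of the small ball method \cite{KM}, on which \cite{KRT,Gilles,HL} rely, therefore loses powers of $k$. Instead, we follow the maximizer of a concave entropy as constraints are added, and bound how often it can be wrong. This mechanism comes from online learning \cite{Lit} and sample compression \cite{LW}. Related entropic and hierarchical arguments for bounded orthonormal systems appear in \cite{BIK1,BIK2}. We use the Bose--Einstein entropy, proposed for semidefinite programs in \cite{MLW}, the square root regularizer of \cite{ALO}, and a third function that is built from the cubature itself.

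\subsection*{Outline}
Section \ref{sec:setting} recalls the setting and the theorem of \cite{EGK}. Our results are stated in Section \ref{sec:main}. In Section \ref{sec:structure}, we reduce the main theorem to moment estimates, entropy bounds and a sampling theorem. The first two are verified in Sections \ref{sec:moments} and \ref{sec:entropies}, and Section \ref{sec:concl} contains conclusions. The appendix treats the sampling theorem, strength $4$, and the lower bounds.

\section{Phase retrieval and random cubatures}\label{sec:setting}

Let $d\ge3$. We write $\mathscr H_d$ for the real symmetric $d\times d$ matrices with inner product $\ip XY=\trace(XY)$. The nuclear, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{Op}$. Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$, not all equal, of which $k$ are nonzero, and let $\mathcal G_{\lambda,d}\subset\mathscr H_d$ consist of the matrices with these eigenvalues. For $P_1,\dots,P_n\in\mathcal G_{\lambda,d}$, put $\cA_n(X):=(\ip{P_j}X)_{j=1}^n$ and consider
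\begin{equation}\label{eq:sdp}
\text{find }X\in\mathscr H_d\quad\text{such that}\quad \cA_n(X)=\cA_n(xx^*),\quad X\succeq0.
\end{equation}
We say that $x$ is \emph{recovered} if $xx^*$ is the only solution.

\begin{definition}[\cite{EGK}]
Let $O$ be a Haar distributed orthogonal matrix. A random matrix $\cP\in\mathcal G_{\lambda,d}$ is a \emph{random cubature of strength $t$} if
\[
\EE\ip{\cP}X^t=\EE\ip{O\diag(\lambda)O^*}X^t\quad\text{for all }X\in\mathscr H_d.
\]
It is a \emph{random tight $t$-fusion frame} if this identity holds for all $X=yy^*$, $y\in\R^d$.
\end{definition}

Since $\trace(\cP)$ is constant, strength $t$ implies every lower strength. The result that we improve reads as follows.

\begin{theorem}[\cite{EGK}]\label{th:old}
Let $\cP_1,\dots,\cP_n$ be independent samples of a random cubature of strength $3$ that is a random tight $t$-fusion frame, $t\ge3$. Fix $x\in\R^d$ and $\omega\ge1$, and add the constraint $\trace(X)=\|x\|^2$ to \eqref{eq:sdp}. If
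\[
n\ge c_\lambda\,\omega\, t\,d^{1+2/t}\log^2(d),
\]
then $x$ is recovered with probability at least $1-e^{-\omega}$. Here, $\lambda_1,\dots,\lambda_k$ are held fixed, and $c_\lambda$ does not depend on $d$.
\end{theorem}

\section{Signal reconstruction for growing rank}\label{sec:main}

With $s_i:=\sum_l\lambda_l^i$ and $\nu:=s_2-s_1^2/d>0$, we define
\[
\kappa:=\frac{s_1^2}{\nu},\qquad \rho:=\frac{\lambda_1s_1}{\nu},\qquad \sigma^2:=\frac{2\nu}{(d-1)(d+2)}.
\]
Thus, $1\le\rho\le\kappa$. If $k\le d/2$, then $\nu\ge s_2/2$, so that
\[
\kappa\le2k,\qquad \rho\le2\min\{\lambda_1/\lambda_k,\sqrt k\}.
\]
In particular, projectors of rank $k\le d/2$ have $\rho\le2$. The letters $C,c$ denote positive absolute constants that may change from line to line. A constant $C_\rho$ depends only on an upper bound for $\rho$.

\begin{theorem}\label{th:main}
Let $\cP\in\mathcal G_{\lambda,d}$ be a random cubature of strength $2$ and a random tight $3$-fusion frame. Let $\cP_1,\dots,\cP_n$ be independent copies, and let $\omega\ge1$. Each of the following conclusions holds with probability at least $1-e^{-\omega}$.
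\begin{itemize}
\item[(a)] If $\kappa\le2d^{1/4}$ and $n\ge C_\rho(d+\kappa\omega)$, then a given $x\in\R^d$ is recovered.
\item[(b)] If $n\ge C(\rho d\log(2\kappa)+\kappa\omega)$, then a given $x\in\R^d$ is recovered.
\item[(c)] If $n\ge C(\rho d\log^2(2\kappa)+\kappa\omega)$, then all signals are recovered, and
\begin{equation}\label{eq:stable}
\|X-xx^*\|_*\le\frac{C}{\sigma\sqrt n}\|\cA_n(X-xx^*)\|\quad\text{for all }x\in\R^d,\ X\succeq0.
\end{equation}
\item[(d)] If $\cP$ is also a random tight $4$-fusion frame and $n\ge C(d+\omega)$, then \eqref{eq:stable} holds.
\end{itemize}
\end{theorem}

Every cubature of strength $3$ meets the standing assumption, and every cubature of strength $4$ meets that of (d). In the setting of Theorem \ref{th:old}, both $\kappa$ and $\rho$ stay bounded as $d$ grows, so that (c) needs $O(d+\omega)$ samples. The next result shows how far the dependence on the rank is necessary.

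\begin{theorem}\label{th:lower}
Let $k$ and $d$ be powers of $2$ with $2\le k\le d/2$. There is a random cubature of strength $3$, consisting of rank-$k$ orthogonal projectors, for which the following holds for all $\omega\ge1$, even if $\|x\|$ is known.
\begin{itemize}
\item[(a)] If each given $x$ is recovered with probability at least $1-e^{-\omega}$, then $n\ge c(d+k\log d+k\omega)$.
\item[(b)] If all $x$ are recovered simultaneously with probability at least $1-e^{-\omega}$, then $n\ge c(d+k\log^2d+k\omega)$.
\end{itemize}
\end{theorem}

Hence, for projectors with $k$ and $d$ as above, Theorem \ref{th:main}(a) is optimal jointly in $d$, $k$ and $\omega$. Parts (b) and (c) are optimal when $k$ is proportional to $d$.

\section{General structure of the proof of Theorem \ref{th:main}}\label{sec:structure}

From now on, $\cP$ is as in Theorem \ref{th:main}. By scaling, we assume $\lambda_1=1$. We put $\eps:=s_1/d$ and $\cW:=(\cP-\eps I_d)/\sigma$. The definitions give
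\begin{equation}\label{eq:par}
\frac\kappa2\le\frac{\eps^2}{\sigma^2}\le\kappa,\qquad \frac{\eps}{\sigma^2}\le\frac\kappa\eps=\rho d,\qquad \eps d\le\kappa .
\end{equation}
To measure how visible a matrix $\Delta$ is at the scale $\delta>0$, let
\[
\varphi(y):=\min\{y^2,1\},\qquad q_\delta(\Delta):=\EE\,\varphi(\ip\cP\Delta/\delta).
\]
Let $\mathscr K\subset\mathscr H_d$ be the set of matrices with at most one negative eigenvalue, counted with multiplicity. It contains $X-xx^*$ whenever $X\succeq0$. For a unit vector $x$, we use
\[
T_x:=\{xz^*+zx^*:z\in\R^d\},\qquad v:=\frac2\sigma(I_d-xx^*)\cP x.
\]
Note that $\ip\cP{xz^*+zx^*}=\sigma\ip vz$ for $z\perp x$.

\begin{proposition}\label{prop:mom}
There is an absolute constant $0<c_0\le1$ such that:
\begin{itemize}
\item[(i)] $\EE\cW=0$ and $\EE\ip\cW X^2=\|X\|_F^2-\trace(X)^2/d$ for $X\in\mathscr H_d$;
\item[(ii)] $q_\eps(\Delta)\ge c_0/\kappa$ for all $\Delta\in\mathscr K$ with $\|\Delta\|_*\ge1$;
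\item[(iii)] $\|z\|\le16\sqrt\kappa\;\EE|\ip vz|$ for all $z\perp x$.
\end{itemize}
\end{proposition}

The following notion allows us to pass from expectations to samples.

\begin{definition}\label{def:reg}
Let $\mathscr D\subset\mathscr H_d$ be the image of a compact convex subset $\Theta$ of a Euclidean space under a linear map $\theta\mapsto\Delta_\theta$. An \emph{entropy} is a strictly concave function $S:\Theta\to[0,\Gamma]$ that is continuously differentiable near $\Theta$. Its divergence and its exceptional sets are
\begin{align*}
D(\theta',\theta)&:=S(\theta)+\ip{\nabla S(\theta)}{\theta'-\theta}-S(\theta'),\\
F_\theta&:=\{P:\ \varphi(\ip P{\Delta_{\theta'}-\Delta_\theta}/\delta)>D(\theta',\theta)\text{ for some }\theta'\in\Theta\}.
\end{align*}
We call $\mathscr D$ \emph{$(\delta,\Gamma,\beta)$-regular} if these objects can be chosen with $\Prob(\cP\in F_\theta)\le\beta$ for all $\theta\in\Theta$.
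\end{definition}

We have $\varphi(y+y')\le2\varphi(y)+2\varphi(y')$. Hence, the sum or difference of a $(\delta,\Gamma,\beta)$-regular set and a $(\delta,\Gamma',\beta')$-regular set is $(\delta,2\Gamma+2\Gamma',\beta+\beta')$-regular, with entropy $2S+2S'$ on $\Theta\times\Theta'$.

\begin{theorem}\label{th:sampling}
There is an absolute constant $C_0$ with the following property. Let $\mathscr D$ be $(\delta,\Gamma,\beta)$-regular, $C_0\beta\le\tau\le1$, and $\omega\ge1$. Each conclusion below holds with probability at least $1-e^{-\omega}$.
\begin{itemize}
\item[(i)] Let $\mathscr C\subset\mathscr D$ be closed and convex with $q_\delta\ge\tau$ on $\mathscr C$. If $n\tau\ge C_0(\Gamma+\omega)$, then $\mathscr C\cap\ker\cA_n=\emptyset$.
\item[(ii)] If $n\tau\ge C_0(\Gamma\log(2/\tau)+\omega)$, then $\|\cA_n(\Delta)\|^2\ge n\tau\delta^2/C_0$ for all $\Delta\in\mathscr D$ with $q_\delta(\Delta)\ge\tau$.
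\end{itemize}
\end{theorem}

We shall apply this theorem to sums of the sets
\begin{gather*}
\mathscr B_\eta:=\{X\succeq0:\trace(X)\le\eta\},\qquad \mathscr T_L:=\{Z\in T_x:\|Z\|_F\le L\},\\
\mathscr E:=\{rxx^*+xz^*+zx^*:\ |r|\le2,\ z\perp x,\ \EE|\ip vz|\le5\}.
\end{gather*}

\begin{theorem}\label{th:entropy}
Let $M\ge4$ and $\beta:=C/(M^2\kappa)$. There are constants $C_M$ and $C_{M,\rho}$ such that:
\begin{itemize}
\item[(i)] $\mathscr B_\eta$ is $(\eps,\,C_M\eta\log(2\kappa/\eta)/\eps,\,\beta)$-regular for $0<\eta\le1$;
\item[(ii)] $\mathscr T_L$ is $(\eps,\,C_ML^2/\eps,\,\beta)$-regular;
\item[(iii)] if $\kappa\le2d^{1/4}$ and $0<u\le M\kappa$, then $\mathscr E+\mathscr B_1$ is $(u\sigma,\Gamma_u,\beta)$-regular with
\[
\Gamma_u:=C_{M,\rho}\Big(\frac d{u^2}+\frac d{u\sqrt\kappa}\Big).
\]
\end{itemize}
\end{theorem}

These ingredients yield the first three parts of the main result. Part (d) needs a different argument, which is given in Appendix \ref{app:four}.

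\begin{proof}[Proof of Theorem \ref{th:main}(a)--(c)]
Every $\tau$ used below is at least $c/\kappa$, with $c$ independent of $M$. We can therefore fix $M$ as an absolute constant so large that the condition on $\beta$ in Theorem \ref{th:sampling} always holds. A bounded number of applications of that theorem only requires increasing $\omega$ by a constant.

\emph{Part (c).} The set $\mathscr B_1-\mathscr B_1$ contains the unit ball of the nuclear norm. It is regular at the scale $\eps$ with $\Gamma\le C\log(2\kappa)/\eps$. Since $\kappa/\eps=\rho d$, Theorem \ref{th:sampling}(ii) applies with $\tau=c_0/\kappa$. By Proposition \ref{prop:mom}(ii) and \eqref{eq:par},
\[
\|\cA_n(\Delta)\|^2\ge cn\sigma^2\|\Delta\|_*^2\quad\text{for all }\Delta\in\mathscr K,
\]
which implies \eqref{eq:stable}.

For (a) and (b), let $x$ be a unit vector whose span contains the signal. The difference between a solution of \eqref{eq:sdp} and the true one lies in $\ker\cA_n$ and has the form
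\begin{equation}\label{eq:cone}
\Delta=Z+B,\qquad Z\in T_x,\quad B\succeq0,\quad Bx=0.
\end{equation}
Such matrices belong to $\mathscr K$ and satisfy $\|\Delta\|_*\ge\max\{\|Z\|_F,\trace(B)\}$. In the rest of the proof, we only consider matrices of the form \eqref{eq:cone}, and we must exclude the nonzero ones from the kernel.

\emph{Part (b).} Put $\Lambda:=1+\log\kappa$ and $\tau:=c_0/\kappa$. The set $\mathscr T_{\sqrt\Lambda}+\mathscr B_1$ is regular at the scale $\eps$ with $\Gamma\le C\Lambda/\eps$. We apply Theorem \ref{th:sampling}(i) to the first half of the samples and to the convex set
\[
\{Z+B:\ \trace(B)=1,\ \|Z\|_F\le\sqrt\Lambda\}.
\]
By homogeneity, all matrices with $B\ne0$ in the kernel $\mathscr N$ of this half satisfy $\|Z\|_F>\sqrt\Lambda\trace(B)$. Consequently, $\|\Delta\|_*\ge1$ on the convex set
\[
\mathscr N\cap\{Z+B:\ \trace(B)=\Lambda^{-1/2},\ \|Z\|_F\le\sqrt\Lambda\}.
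\]
This set is independent of the second half of the samples, so that Theorem \ref{th:sampling}(i) applies again. Every kernel element thus satisfies $\trace(B)\le\|Z\|_F/\Lambda$.

A nonzero kernel element, scaled to $\|Z\|_F=1$, now lies in $\mathscr T_1+\mathscr B_{1/\Lambda}$. This set is regular at the scale $\eps$ with $\Gamma\le C/\eps$, and Theorem \ref{th:sampling}(ii) excludes such elements.

\emph{Part (a).} Scale $\Delta\ne0$ so that $Z=rxx^*+xz^*+zx^*$ and $B$ satisfy
\[
\trace(B)\le1,\qquad |r|\le2,\qquad \EE|\ip vz|\le5,
\]
with at least one equality. The matrices with $\trace(B)=1$ form a convex set. It is excluded by Theorem \ref{th:sampling}(i) with $\tau=c_0/\kappa$ and $u=\eps/\sigma$, for which $\Gamma_u\le C_\rho d/\kappa$.

In the other two cases, consider
\[
Y:=\ip\cP\Delta/\sigma=\frac\eps\sigma(r+\trace(B))+\ip vz+\ip\cW{rxx^*+B}.
\]
If $|r|=2$, then $|\EE Y|\ge\eps/\sigma\ge1/2$. If $\EE|\ip vz|=5$, then $2\EE|Y|\ge\EE|Y-\EE Y|\ge5-3$. Moreover, Proposition \ref{prop:mom}(i) and (iii) give $\EE Y^2\le C_1\kappa$ with an absolute constant $C_1$. Let $u$ run through $1,2,4,\dots$, and put $p(u):=q_{u\sigma}(\Delta)$. Then
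\[
\frac12\le\EE|Y|\le\sqrt{p(1)}+2\sum_uu\,p(u),\qquad p(u)\le\frac{C_1\kappa}{u^2}.
\]
Define $\tau_u:=c_1\max\{u^{-5/4},1/\kappa\}$ with $0<c_1\le1$. If $p(u)<\tau_u$ for all $u$, then
\[
\sum_uu\,p(u)\le\sum_uc_1u^{-1/4}+\sum_u\min\Big\{\frac{c_1u}\kappa,\frac{C_1\kappa}u\Big\}\le C\sqrt{c_1},
\]
which is impossible for a small absolute constant $c_1$. Hence, $p(u)\ge\tau_u$ for some $u$. This $u$ is at most $\sqrt{C_1/c_1}\,\kappa$, and we may assume $M\ge\sqrt{C_1/c_1}$.

For $1\le u\le M\kappa$, we have $\Gamma_u\le C_\rho du^{-3/2}$, and therefore
\[
\Gamma_u\log(2/\tau_u)/\tau_u\le C_\rho d\,u^{-1/4}\log(2u)\le C_\rho d.
\]
We apply Theorem \ref{th:sampling}(ii) at each of these dyadic scales, with $\omega+M\kappa$ in place of $\omega$. This is allowed because $(\omega+M\kappa)/\tau_u\le C(\kappa\omega+d)$. There are at most $M\kappa$ scales, so that a union bound excludes all remaining $\Delta$.
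\end{proof}

\section{Estimating trace moments}\label{sec:moments}

This section proves Proposition \ref{prop:mom} and records some estimates for later use.

\subsection{Moments of degree $1$ and $2$}
By strength $2$, these moments can be computed for $O\diag(\lambda)O^*$. Orthogonal invariance gives $\EE\cP=\eps I_d$. The traceless symmetric matrices form an irreducible representation of dimension $(d-1)(d+2)/2$, so that the covariance of $\cP$ is scalar on them. Since $\|\cP-\eps I_d\|_F^2=\nu$, the scalar is $\sigma^2$. This proves Proposition \ref{prop:mom}(i), see also \cite{EGK}.

Chebyshev's inequality and \eqref{eq:par} now yield
\begin{equation}\label{eq:tail}
\Prob(\ip\cP X>M\eps)\le\frac{32}{M^2\kappa}\quad\text{for }X\succeq0,\ \trace(X)\le2,\ M\ge4.
\end{equation}
In coordinates, the second moments are
\[
\EE\cP_{ab}\cP_{ce}=(\eps^2-\sigma^2/d)\delta_{ab}\delta_{ce}+\tfrac{\sigma^2}2(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}).
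\]
For traceless $G\in\mathscr H_d$, it follows that
\begin{equation}\label{eq:compress}
\EE\|\cP^{1/2}G\cP^{1/2}\|_F^2=\Big(\eps^2-\frac{\sigma^2}d+\frac{\sigma^2}2\Big)\|G\|_F^2\le2\eps^2\|G\|_F^2 .
\end{equation}

\subsection{Moments of degree $3$ and $4$}
Let $y$ be a unit vector and $\xi:=y^*\cW y$, so that $\EE\xi^2\le1$. For the uniform distribution, $\sigma\xi$ has the law of $\sum_i(\lambda_i-\eps)g_i^2/\|g\|^2$ with a standard Gaussian vector $g$, and this quotient is independent of $\|g\|$. The numerator has second moment $2\nu$ and fourth moment $12\nu^2+48\sum_i(\lambda_i-\eps)^4\le15(2\nu)^2$. Since $\EE\|g\|^8\ge(\EE\|g\|^4)^2$, we obtain $\EE\xi^4\le15$ and $|\EE\xi^3|\le4$.

The bound on $\EE\xi^3$ carries over to $\cP$. As in \cite{Gilles}, positivity then controls the absolute third moment. Indeed, $\xi\ge-\eps/\sigma$ implies $|\xi|^3\le\xi^3+2(\eps/\sigma)\xi^2$, so that $\EE|\xi|^3\le8\eps/\sigma$. The spectral decomposition of $X\in\mathscr H_d$ and Minkowski's inequality give
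\begin{equation}\label{eq:third}
\EE|\ip\cW X|^3\le8(\eps/\sigma)\|X\|_*^3.
\end{equation}
If $\cP$ is also a tight $4$-fusion frame, we get in the same way
\begin{equation}\label{eq:fourth}
\|\ip\cW X\|_{L^4}\le2\|X\|_*.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:mom}(ii) and (iii)]
For $\Delta\in\mathscr K$, we have $\|\Delta\|_*\le|\trace(\Delta)|+2\|\Delta\|_F$. Also, $\eps^2-\sigma^2/d\ge\sigma^2/6$. Hence,
\begin{equation}\label{eq:second}
\EE\ip\cP\Delta^2\ge\sigma^2\big(\|\Delta\|_F^2+\trace(\Delta)^2/6\big)\ge\sigma^2\|\Delta\|_*^2/10.
\end{equation}
For (ii), we may assume $\|\Delta\|_*=1$. By \eqref{eq:third} and \eqref{eq:second}, the variable $Y:=\ip\cP\Delta/\eps$ satisfies
\[
\EE|Y|^3\le4|\trace(\Delta)|^3+32\sigma^2/\eps^2\le324\,\EE Y^2.
\]
From $\varphi(y)\ge(y/648)^2-|y/648|^3$, we derive $\EE\varphi(Y)\ge c\,\EE Y^2\ge c_0/\kappa$.

For $z\perp x$, part (i) and \eqref{eq:third} give
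\begin{equation}\label{eq:v}
\EE\ip vz^2=2\|z\|^2,\qquad \|\ip vz\|_{L^3}\le4\kappa^{1/6}\|z\|.
\end{equation}
The inequality $(\EE Y^2)^2\le\EE|Y|\,\EE|Y|^3$, applied to $Y=\ip vz$, now yields (iii).
\end{proof}

\section{Constructing entropies}\label{sec:entropies}

We verify Theorem \ref{th:entropy}. Throughout, $D$ denotes the divergence of the function under consideration, and $0\preceq P\preceq I_d$.

\subsection{Entropies for general $\lambda$}

\begin{proof}[Proof of Theorem \ref{th:entropy}(i)]
Let $\psi(a):=(1+a)\log(1+a)-a\log a$. This function is increasing and strictly concave, and $e^{\psi'(a)}=1+1/a$. For $N=\diag(a_1,\dots,a_d)\succ0$ and $H\in\mathscr H_d$, the Daleckii--Krein formula \cite[Chapter V]{Bhatia} reads
\[
-\frac{d^2}{dt^2}\Big|_{t=0}\trace\psi(N+tH)=\sum_{i,l}w_{il}H_{il}^2,\qquad w_{il}:=\frac{\psi'(a_l)-\psi'(a_i)}{a_i-a_l},
\]
where $w_{il}=-\psi''(a_i)$ if $a_i=a_l$. With $h_i:=\psi'(a_i)$, convexity of the exponential gives
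\[
\frac1{w_{il}}=a_ia_l\frac{e^{h_l}-e^{h_i}}{h_l-h_i}\le a_ia_l\frac{e^{h_l}+e^{h_i}}2=a_ia_l+\frac{a_i+a_l}2 .
\]
For $b:=\ip PN$, we deduce
\[
\sum_{i,l}P_{il}^2/w_{il}\le\trace(PNPN)+\trace(P^2N)\le b^2+b.
\]
The Cauchy--Schwarz inequality thus shows, for every $N\succ0$,
\begin{equation}\label{eq:BE}
-\frac{d^2}{dt^2}\Big|_{t=0}\trace\psi(N+tH)\ge\frac{\ip PH^2}{b^2+b}.
\end{equation}

For $X\in\mathscr B_\eta$, put $N_X:=(X+\eta I_d/d)/(M\eps)$ and $S(X):=\trace\psi(N_X)$. By \eqref{eq:tail}, we may assume $\ip P{N_X}\le1$. Given $X'\in\mathscr B_\eta$, let $y:=\ip P{N_{X'}-N_X}$ and $t_0:=\min\{1,1/|y|\}$. On the segment $N_X+t(N_{X'}-N_X)$, we have $b\le2$ for $0\le t\le t_0$. Taylor's formula and \eqref{eq:BE} give
\[
D(X',X)\ge\frac{y^2}6\int_0^{t_0}(1-t)\,dt\ge\frac{\varphi(y)}{12}\ge\frac{\varphi(\ip P{X'-X}/\eps)}{12M^2}.
\]
So $12M^2S$ is a suitable entropy. To bound its range, we use Jensen's inequality, $\psi(a)\le a(1+\log(1+1/a))$ and $\eps d\le\kappa$:
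\[
0\le S\le d\,\psi\Big(\frac{2\eta}{M\eps d}\Big)\le\frac{2\eta}{M\eps}\Big(1+\log\Big(1+\frac{M\kappa}{2\eta}\Big)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:entropy}(ii)]
By \eqref{eq:tail}, we may assume $x^*Px\le M\eps$. The orthogonal projection of $P$ onto $T_x$ then has squared norm at most $2\|Px\|^2\le2M\eps$. Hence, we can take $S(Z):=(2M/\eps)(L^2-\|Z\|_F^2)$.
\end{proof}

\subsection{Entropies without logarithms}
We now assume $\kappa^4\le16d$ and prove Theorem \ref{th:entropy}(iii). The set $\mathscr E+\mathscr B_1$ is a sum of three sets, parametrized by $r$, $X$ and $z$, and it suffices to treat each one.

\emph{The parameter $r$.} If $x^*Px\le M\eps$, then the function $(M\eps/(u\sigma))^2(4-r^2)$ has the required divergence. Its values are at most $4M^2\kappa/u^2\le4M^2d/u^2$.

\emph{The parameter $X\in\mathscr B_1$.} Put $G:=(X+I_d/d)^{1/2}$ and $S(X):=2\trace(G)$. Then $\|G\|_F^2\le2$, $S\le2\sqrt{2d}$ and $\nabla S(X)=G^{-1}$. Let $K:=P^{1/2}GP^{1/2}$. The scalar part of $G$ contributes at most $\sqrt{2/d}$ to $\|K\|_{Op}$, and \eqref{eq:compress} applies to its traceless part. Since $\eps^2d\le\kappa^2/d\le16/\kappa$, Markov's inequality and \eqref{eq:tail} show that
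\[
\|K\|_{Op}\le M/\sqrt d,\qquad \ip P{G^2}\le M\eps
\]
hold outside a set of probability $C/(M^2\kappa)$.

For such $P$ and $|s|\le\sqrt d/(2M)$, the matrix $H:=G^{-1}-sP$ is positive definite, with inverse $G+sGP^{1/2}(I_d-sK)^{-1}P^{1/2}G$. Therefore,
\[
\trace(H^{-1})\le\trace(G)+s\ip P{G^2}+2s^2M^2\eps/\sqrt d.
\]
Let $G'$ correspond to $X'\in\mathscr B_1$, and put $y:=\ip P{X'-X}$. Expanding $\|H^{1/2}G'-H^{-1/2}\|_F^2\ge0$ gives $2\trace(G')\le\ip H{G'^2}+\trace(H^{-1})$, so that
\[
D(X',X)=\trace(G)+\ip{G^{-1}}{G'^2}-2\trace(G')\ge sy-2s^2M^2\eps/\sqrt d.
\]
We choose $s$ with the sign of $y$ and $|s|=\frac{\sqrt d}{4M^2}\min\{|y|/\eps,1\}$. For $\delta=u\sigma$, this yields
\[
D(X',X)\ge\frac{\sqrt d}{8M^2}\min\{y^2/\eps,|y|\}\ge\frac{\sqrt d}{8M^2}\min\{\delta^2/\eps,\delta\}\,\varphi(y/\delta).
\]
A multiple of $S$ is thus a suitable entropy, with values at most $CM^2(\eps/\delta^2+1/\delta)$. By \eqref{eq:par}, this has the form required for $\Gamma_u$.

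\emph{The parameter $z$.} On $\{z\perp x:\EE|\ip vz|\le5\}$, define
\[
S(z):=C-\EE\sqrt{1+\ip vz^2}-\|z\|^2/\kappa.
\]
By Proposition \ref{prop:mom}(iii), its values lie in $[0,C]$ for a suitable $C$. Fix $z$, and let $A$ be the event $|\ip vz|\le960\rho^2$. For another point $z'$, write $h:=z'-z$, $Y:=\ip vh$ and $D:=D(z',z)$. The function $\sqrt{1+y^2}$ is convex, and its second derivative is bounded away from zero on bounded intervals. Hence, for some $c_\rho>0$,
\begin{equation}\label{eq:huber}
D\ge c_\rho\,\EE\big[1_A\min\{Y^2,|Y|\}\big]+\|h\|^2/\kappa.
\end{equation}

The main point is that $v$ remains almost isotropic on $A$. We decompose
\[
\EE[1_Avv^*]=m(I_d-xx^*)+R,\qquad \trace(R)=0,\quad Rx=0.
\]
From $\|v\|^2\le4x^*\cP x/\sigma^2$ and $\EE(x^*\cP x)^2\le3\eps^2$, we get $\EE\|v\|^4\le48\rho^2d^2$. As $\Prob(A^c)\le1/(192\rho^2)$, it follows that $\EE[1_{A^c}\|v\|^2]\le d/2$. Since $\EE\|v\|^2=2(d-1)$, we conclude $m\ge1$. By \eqref{eq:compress},
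\[
\|R\|_F^2=\EE[1_Av^*Rv]\le\frac4{\sigma^2}\EE\big[x^*\cP x\,\|\cP^{1/2}R\cP^{1/2}\|_F\big]\le10\kappa\|R\|_F .
\]
Thus, $\EE\|Rv\|^2=2\|R\|_F^2\le200\kappa^2$. Let $w$ be the value of $v$ at a given matrix $P$. By \eqref{eq:tail}, Markov's inequality and $\kappa^4\le16d$, we have
\[
\|w\|^2\le4M\rho d,\qquad \|Rw\|^2\le M^2d/\kappa
\]
outside a set of probability $C/(M^2\kappa)$, which does not depend on $z'$.

Fix such a $w$ and suppose that $D\le\kappa^{-2}$. Split $1_AY=Y_1+Y_2$ according to $|Y|\le1$ and $|Y|>1$. From \eqref{eq:huber}, \eqref{eq:v} and H\"older's inequality, we obtain
\[
\|Y_1\|_{L^2}^2\le C_\rho D,\qquad
\|Y_2\|_{L^{3/2}}^2\le\|Y_2\|_{L^1}\|Y\|_{L^3}\le C_\rho D\kappa^{1/6}\sqrt{\kappa D}\le C_\rho\kappa^{-1/3}D.
\]
The identity $m\ip wh=\EE[1_A\ip vwY]-\ip{Rw}h$ and \eqref{eq:v} now lead to
\[
|\ip wh|\le\|\ip vw\|_{L^2}\|Y_1\|_{L^2}+\|\ip vw\|_{L^3}\|Y_2\|_{L^{3/2}}+\|Rw\|\|h\|\le C_{M,\rho}\sqrt{dD}.
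\]
If $D>\kappa^{-2}$, we simply use $\varphi\le1\le\kappa^2D$. In both cases,
\[
\varphi(\ip wh/u)\le(C_{M,\rho}d/u^2+\kappa^2)D.
\]
Finally, $\kappa^2\le16d/\kappa^2\le16M^2d/u^2$. A multiple of $S$ is therefore a suitable entropy, and Theorem \ref{th:entropy} is proved. \qed

\section{Conclusions}\label{sec:concl}

Under weaker assumptions than those of \cite{EGK}, the number of samples is linear in $d$ for every fixed spectrum. For projectors of rank at most $d^{1/4}$ and a given signal, the rank affects only the term that accounts for the failure probability. For ranks proportional to $d$, strength $3$ and strength $4$ lead to different sampling rates.

Some gaps remain. For ranks between $d^{1/4}$ and $o(d)$, our upper and lower bounds for a given signal differ by a factor of at most $C\log(2k)$. For simultaneous recovery with $k=o(d)$, they differ by at most $C\log^2(2k)$. We have not determined the optimal dependence on $\rho$, and we have only treated real signals.

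\appendix

\section{Random sampling: proof of Theorem \ref{th:sampling}}

Write $f_i(\theta):=\ip{\cP_i}{\Delta_\theta}/\delta$. If $\theta$ maximizes $S$ on a convex subset of $\Theta$ that contains $\theta'$, then $\ip{\nabla S(\theta)}{\theta'-\theta}\le0$. In this case,
\begin{equation}\label{eq:drop}
S(\theta)-S(\theta')\ge\varphi(f_i(\theta')-f_i(\theta))\quad\text{whenever }\cP_i\notin F_\theta.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:sampling}(i)]
Let $\theta_j$ maximize $S$ on
\[
\Theta_j:=\{\theta\in\Theta:\ \Delta_\theta\in\mathscr C,\ f_1(\theta)=\dots=f_j(\theta)=0\}.
\]
Put $\xi_j:=\varphi(f_j(\theta_{j-1}))1\{\cP_j\notin F_{\theta_{j-1}}\}$, or $\xi_j:=1$ if $\Theta_{j-1}$ is empty. Given the earlier samples, $\xi_j\in[0,1]$ has mean at least $\tau-\beta\ge\tau/2$. Using $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we get $\EE\exp(-\sum_j\xi_j)\le e^{-n\tau/4}$. If $\Theta_n\ne\emptyset$, then \eqref{eq:drop} telescopes to $\sum_j\xi_j\le\Gamma$. This event has probability at most $e^{\Gamma-n\tau/4}\le e^{-\omega}$.
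\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sampling}(ii)]
We draw $n$ further samples $\cP_{n+1},\dots,\cP_{2n}$. A \emph{constraint of level $\ell\ge0$} consists of an index $i\le2n$ and one of the intervals
\[
(-\infty,-3\cdot2^{-\ell}],\qquad[-2^{-\ell},2^{-\ell}],\qquad[3\cdot2^{-\ell},\infty),
\]
in which $f_i$ is required to lie. For a finite set $\pi$ of constraints, let $\theta_\pi$ maximize $S$ subject to $\pi$. If $\pi$ is infeasible, let $\theta_\pi$ be some fixed point of $\Theta$.

\emph{Compression.} Given $\theta\in\Theta$, start with $\pi=\emptyset$ and run through $\ell=0,1,\dots$. At level $\ell$, look for a constraint of this level that $\theta$ satisfies, whose index has $\cP_i\notin F_{\theta_\pi}$, and whose interval has distance at least $2^{-\ell}$ from $f_i(\theta_\pi)$. Add it to $\pi$, and repeat as long as there is one. By \eqref{eq:drop}, each addition lowers $S(\theta_\pi)$ by at least $4^{-\ell}$. So level $\ell$ ends with a finite set $\pi_\ell$, and
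\begin{equation}\label{eq:budget}
\sum_{\ell\ge0}4^{-\ell}\#\pi_\ell\le\tfrac43\Gamma.
\end{equation}
For all $i$ with $\cP_i\notin F_{\theta_{\pi_\ell}}$, the stopping rule guarantees
\begin{equation}\label{eq:sandwich}
|f_i(\theta)|\ge3\cdot2^{-\ell}\ \Longrightarrow\ |f_i(\theta_{\pi_\ell})|>2\cdot2^{-\ell}\ \Longrightarrow\ |f_i(\theta)|>2^{-\ell}.
\end{equation}

\emph{A weighted union bound.} Fix $\ell$ and a deterministic set $\pi$ of constraints of level at most $\ell$. Put $I_i:=1\{|f_i(\theta_\pi)|>2\cdot2^{-\ell}\}$, $J_i:=1\{\cP_i\in F_{\theta_\pi}\}$ and
\[
R_{\pi,\ell}:=\frac12\sum_j(I_{n+j}-3I_j+3J_j+3J_{n+j}),
\]
where the sum is over those $j\le n$ for which neither $j$ nor $n+j$ occurs in $\pi$. Condition on the samples that occur in $\pi$. The summands are then independent, and the $I_i$ involved have a common mean $a$. Each $j$ contributes to $\EE e^{R_{\pi,\ell}}$ a factor of at most
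\[
(1+a(e^{1/2}-1))(1-a(1-e^{-3/2}))+2\beta e^{7/2}\le1+67\beta.
\]
Let $p:=\tau/C_0$. There are $6n(\ell+1)$ constraints of level at most $\ell$, so that $\sum_\pi p^{\#\pi}\le e^{6np(\ell+1)}$. By Markov's inequality, outside an event $\Omega$ of probability at most $e^{-\omega}/2$, all $\ell$ and $\pi$ satisfy
\begin{equation}\label{eq:union}
R_{\pi,\ell}\le\#\pi\log(1/p)+6np(\ell+1)+67n\beta+\omega+\ell+2.
\end{equation}

\emph{Summation over the levels.} According to \eqref{eq:sandwich},
\[
\#\{j\le n:|f_{n+j}(\theta)|\ge3\cdot2^{-\ell}\}\le3\#\{j\le n:|f_j(\theta)|>2^{-\ell}\}+\#\pi_\ell+2R_{\pi_\ell,\ell}.
\]
We multiply by $4^{-\ell}$ and sum, using \eqref{eq:budget}, \eqref{eq:union} and
\[
\sum_\ell4^{-\ell}1\{|y|\ge3\cdot2^{-\ell}\}\ge\frac{\varphi(y)}{36},\qquad
\sum_\ell4^{-\ell}1\{|y|>2^{-\ell}\}\le\frac43\varphi(y).
\]
Outside $\Omega$, we obtain for all $\theta\in\Theta$
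\begin{equation}\label{eq:ghost}
\frac1{36}\sum_{j=1}^n\varphi(f_{n+j}(\theta))\le4\sum_{j=1}^n\varphi(f_j(\theta))+C\big(\Gamma\log(1/p)+np+n\beta+\omega\big).
\end{equation}
The last term is at most $Cn\tau\log(C_0)/C_0$, hence at most $n\tau/144$ for large $C_0$.

Suppose that the first $n$ samples admit some $\theta$ with $q_\delta(\Delta_\theta)\ge\tau$ and $\sum_{j\le n}\varphi(f_j(\theta))<n\tau/576$. By Chebyshev's inequality, the further samples give $\sum_{j\le n}\varphi(f_{n+j}(\theta))\ge n\tau/2$ with conditional probability at least $1-4/(n\tau)\ge1/2$. This violates \eqref{eq:ghost}. Such a $\theta$ therefore exists with probability at most $2\Prob(\Omega)\le e^{-\omega}$. Since $\varphi(y)\le y^2$, the claim follows.
\end{proof}

\section{Tight $4$-fusion frames: proof of Theorem \ref{th:main}(d)}\label{app:four}

We combine the small ball method with Maurey's empirical approximation, and use three standard facts.
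\begin{itemize}
\item A class of sets with $N$ real parameters, defined by a bounded number of polynomial inequalities of bounded degree, has VC dimension $O(N)$ \cite{GJ}.
\item On a class of VC dimension $V$, empirical frequencies differ from probabilities by at most $C\sqrt{(V+\omega)/n}$ with probability at least $1-e^{-\omega}$. This follows from \cite[Section 8.3]{Ver} and the bounded differences inequality.
\item A polynomial $f$ of degree at most $2$ in independent random signs satisfies $\|f\|_{L^4}\le3\|f\|_{L^2}$ \cite[Chapter 9]{OD}. By the Paley--Zygmund inequality, $\Prob(|f|\ge|\EE f|/2)\ge1/144$.
\end{itemize}

Let $\Delta\in\mathscr K$ with $\|\Delta\|_*=1$, and put $Y:=\ip\cP\Delta/\sigma$. By \eqref{eq:second} and \eqref{eq:fourth}, we have $\|Y\|_{L^2}^2\ge1/10$ and $\|Y\|_{L^4}\le|\EE Y|+2\le8\|Y\|_{L^2}$. The Paley--Zygmund inequality provides an absolute constant $a>0$ with $\Prob(|Y|\ge3a)\ge4a$. We fix absolute constants $m\in\mathbb N$ and $\alpha>0$ such that
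\[
288\big(\alpha+2304/(ma^2)\big)\le a.
\]
The sets $\{W:|\ip WH+b|\ge b'\}$, where $H$ has rank at most $m$ and $b,b'\in\R$, form a class of VC dimension $O(md)$. For $n\ge C(d+\omega)$, we may therefore assume that their frequencies among the normalized samples $\cW_1,\dots,\cW_n$ are within $\alpha$ of their probabilities. This event does not depend on $\Delta$.

Split $\Delta=H+B$, where $B=\sum_i\mu_iy_iy_i^*$ is the spectral part with eigenvalues in $[0,1/m]$. Then $H$ has rank at most $m$, and $\|B\|_F^2\le1/m$. Chebyshev's inequality gives $\Prob(|\ip\cW B|\ge a)\le a$. Hence, $|\ip\cW H+\EE Y|\ge2a$ holds with probability at least $3a$, and thus for at least $2an$ samples.

Let $\phi$ be the fraction of samples with $|\ip{\cW_j}B|\ge a$. Let $\widehat B$ be the average of $m$ independent copies of $gg^*$, where $g=\sum_i\pm\sqrt{\mu_i}\,y_i$ has independent random signs. Then $\EE\widehat B=B$ and $\EE\|\widehat B\|_F^2\le2/m$, so that $\|\widehat B\|_F^2\le576/m$ except with probability at most $1/288$. By the third fact and averaging over $j$, some realization obeys this norm bound and has $|\ip{\cW_j}{\widehat B}|\ge a/2$ for a fraction of at least $\phi/288$ of the samples. Its rank is at most $m$, so that Chebyshev's inequality gives
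\[
\phi/288\le\alpha+2304/(ma^2),\qquad\text{and hence}\qquad\phi\le a.
\]
Thus, at least $an$ samples satisfy $|\ip{\cP_j}\Delta|\ge a\sigma$. We conclude that $\|\cA_n(\Delta)\|^2\ge a^3n\sigma^2$, which proves \eqref{eq:stable}. \qed

\section{Lower bounds: proof of Theorem \ref{th:lower}}

We use real stabilizer codes. Their design property is known, cf.~\cite{Bachoc}, and we include the short verification. The argument for a given signal extends the one for Pauli measurements in \cite{Gross}. The second moment count of missed subspaces is modeled on the treatment of Walsh matrices in \cite{BLLMR}.

\emph{The cubature.} Let $d=2^N$, and index the standard basis by $\mathbb F_2^N$. For $p=(a,b)\in\mathbb F_2^{2N}$, define $V_pe_y:=(-1)^{b\cdot y}e_{y+a}$, so that $V_pV_{p'}=(-1)^{b\cdot a'}V_{p+p'}$. Call $p$ \emph{singular} if $a\cdot b=0$, and call a subspace singular if all its elements are. The matrices $V_p$ with singular $p$ form an orthogonal basis of $\mathscr H_d$, and those from one singular subspace commute.

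Choose a uniformly random singular subspace $U$ with $d/k$ elements and a basis $(p_i)$ of it. With independent random signs, put
\begin{equation}\label{eq:stab}
\cP:=\prod_i\frac{I_d\pm V_{p_i}}2=\frac kd\sum_{p\in U}\chi(p)V_p,\qquad\chi(p)\in\{\pm1\}.
\end{equation}
This is a projector of rank $k$. There are $(d-1)(d+2)/2\ge d^2/2$ nonzero singular vectors, and each spans a singular plane with $d^2/4+d/2-2\ge d^2/4$ others. By Witt's extension theorem, $U$ contains each nonzero singular vector with the same probability $\pi_1$, and each singular plane with the same probability $\pi_2$. Counting vectors and ordered pairs in $U$ gives
\[
\pi_1\le\frac2{kd},\qquad\pi_2\le\frac8{(kd)^2}.
\]
A product of values $\chi(p)$ has mean zero over the signs unless the vectors $p$ sum to zero. In that case, the product of the matrices $\chi(p)V_p$ is $I_d$. Hence, on traceless matrices, the first three cross-moments of $\cP$ are $0$, $(k^2\pi_1/d)\trace(X_1X_2)$ and $(k^3\pi_2/d)\trace(X_1X_2X_3)$. They are unchanged if $\cP$ is conjugated by an independent Haar orthogonal matrix. So $\cP$ has strength $3$.

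\begin{proof}[Proof of Theorem \ref{th:lower}(a)]
If $n\le d-2$, the polynomial map $x\mapsto(\|x\|^2,\cA_n(xx^*))$ has locally constant rank less than $d$ at almost every point. There, its fiber has positive dimension. As only finitely many samples are possible, some $x$ is never recovered. Thus, $n\ge d-1$.

Next, take $x=e_0$. For $y\ne0$, we have
\[
e_0e_0^*-e_ye_y^*=\frac2d\sum_{b\cdot y=1}V_{(0,b)}.
\]
One sample distinguishes $e_0$ from $e_y$ with probability at most $d\pi_1/2\le1/k$. Therefore, $e^{-\omega}\ge(1-1/k)^n\ge4^{-n/k}$, which gives $n\ge ck\omega$.

Finally, the expected number of nonzero vectors $(0,b)$ in the sampled subspaces is at most $2n/k$. If $n\le kN/4$, there are fewer than $N$ of them with probability at least $1/2$. Some $y\ne0$ is then orthogonal to all these $b$, and $e_0$ is not recovered. Since $1/2>e^{-\omega}$, we need $n>kN/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(b)]
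By (a), it remains to show $n\ge ckN^2$ when $kN^2$ exceeds a large constant times $d$. In this case, $N$ is large and $k\ge N^2$.

For a symmetric $N\times N$ matrix $A$ over $\mathbb F_2$ with zero diagonal, the subspace $L_A:=\{(a,Aa):a\in\mathbb F_2^N\}$ is singular. Applied to $L_A$, the construction \eqref{eq:stab} gives $d$ distinct rank-$1$ projectors. If all sampled subspaces meet $L_A$ trivially, these projectors have identical measurements. Let $Z$ count the matrices $A$ for which this happens.

The probability $\gamma$ that $U$ meets $L_A$ nontrivially does not depend on $A$, and $\gamma\le d\pi_1\le1/2$. If $r:=\dim\ker(A+A')$, then $U$ meets both $L_A$ and $L_{A'}$ nontrivially with probability at most $\gamma_r:=2^r\pi_1+d^2\pi_2$. It meets both trivially with probability at most $1-2\gamma+\gamma_r\le(1-\gamma)^2e^{4\gamma_r}$. For $n\le ckN^2$, we obtain
\[
\frac{\EE Z^2}{(\EE Z)^2}\le\EE\,e^{4n\gamma_r}\le e^{32c}\,\EE\exp(8cN^22^{r-N}),
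\]
where $r$ is now the nullity of a uniformly random $A$.

There are at most $4\cdot2^{l(N-l)}$ subspaces of dimension $l$, and $A$ vanishes on a given one with probability $2^{-l(N-l)-l(l-1)/2}$. Hence, $\Prob(r\ge l)\le4\cdot2^{-l(l-1)/2}$. Splitting at $r=N/2$ yields
\[
\frac{\EE Z^2}{(\EE Z)^2}\le e^{32c}\Big(\exp(8cN^22^{-N/2})+4\cdot2^{-N(N-2)/8}e^{8cN^2}\Big)\le2
\]
for small $c$ and large $N$. Thus, $\Prob(Z>0)\ge1/2$, and simultaneous recovery fails with probability greater than $e^{-\omega}$.
\end{proof}

\end{document}
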